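# Regularizing bifunctions for equilibrium problems in 2-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tikhonov-type method of Oliveira, Santos and Silva perturbs an equilibrium problem in a Hilbert space by a strongly monotone bifunction. This bifunction is weakly upper semicontinuous in its first variable, and convex, lower semicontinuous and of linear growth in its second. We ask which Banach spaces carry such a bifunction, and we construct one on every separable space with an equivalent 2-uniformly convex norm. A separable UMD space carries one if and only if it has cotype 2. For $1<p<2$, the space $L_p(\mu)$ carries one if and only if it is separable. On a space containing $\ell_p$, $1<p<2$, no such bifunction comes from a potential or satisfies the earlier growth condition of Hung and Muu.

*Keywords:* Equilibrium problem; Tikhonov-type regularization; Weak upper semicontinuity; Uniform convexity

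## 1. Introduction

Let $X\ne\{0\}$ be a real Banach space and let $C\subset X$ be nonempty, closed and convex. A function $f:C\times C\to\mathbb R$ that vanishes on the diagonal is called an equilibrium bifunction. The problem $EP(f,C)$ asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$, and we write $S(f,C)$ for its solution set. This model goes back to Fan [8] and to Blum and Oettli [3].

Tikhonov-type methods replace $f$ by $f_\lambda=f+\lambda g$, where $\lambda>0$ and $g$ is strongly monotone. Hung and Muu [9] studied them in $\mathbb R^n$, assuming that for some $\delta>0$ and $\hat x$,
$$|g(x,y)|\le\delta\|x-\hat x\|\,\|y-x\|\quad\forall x,y.\tag{1.1}$$
Oliveira, Santos and Silva [16] passed to Hilbert spaces. They required $g(\cdot,y)$ to be weakly upper semicontinuous, and relaxed (1.1) to
$$L(x):=\limsup_{\|y\|\to\infty}\frac{|g(x,y)|}{\|y-x\|}<\infty\quad\forall x.\tag{1.2}$$
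We call a bifunction on $X\times X$ that satisfies their assumptions a *regularizer*. The full list is H1–H4 in Section 3.

In a Hilbert space, $\langle x,y-x\rangle$ is a regularizer satisfying both (1.1) and (1.2), so the relaxation has no effect on existence. This suggests a question. *Which Banach spaces carry a regularizer, and does the passage from (1.1) to (1.2) enlarge this class?*

The obvious candidate is $\langle Jx,y-x\rangle$, with $J$ a duality mapping. For a suitable gauge, $J$ is weakly continuous on $\ell_p$ (Browder [5]), but this mapping is not strongly monotone unless $p=2$. On $L_p[0,1]$, $p\ne2$, no duality mapping is weakly continuous (Opial [17]). For bifunctions of this form, weak upper semicontinuity is known as Ky Fan hemicontinuity, and it is a restrictive property [14,21]. Work in reflexive spaces therefore usually weakens the semicontinuity assumption; see [4,6]. We know of no earlier regularizer on $L_p[0,1]$ for $p\neq2$.

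In this paper we keep all the assumptions of [16] and prove the following.

- Every separable space with an equivalent 2-uniformly convex norm carries a regularizer (Theorem 3.1). No basis or approximation property is needed.
- Cotype 2 is necessary (Theorem 3.2). For separable UMD spaces it is also sufficient (Corollary 3.1).
- If $X$ contains $\ell_p$, $1<p<2$, no regularizer satisfies (1.1) or comes from a potential. If $X$ contains a nonseparable $\ell_p(\Gamma)$, $1<p<2$, there is no regularizer at all (Theorem 3.3).

Thus, among the spaces $L_p[0,1]$ with $1<p<\infty$, condition (1.1) allows only $p=2$, while (1.2) allows exactly $1<p\le2$.

The construction borrows three ideas. These are suprema over partitions, as in James's space [10], block estimates in superreflexive spaces [11,15], and the representation of a monotone operator by a bifunction that is nonlinear in its second variable [12]. The new ingredient is a family of convex functions weighted by their own decrements. This weighting preserves monotonicity although it has no potential.

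Section 2 collects the tools. Section 3 contains the construction, the obstructions, and the application to the regularized problems.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the duality pairing and $\rightharpoonup$ for weak convergence. As in [16], weak semicontinuity is understood sequentially.

**Definition 2.1.** A bifunction $g$ is *strongly monotone* with modulus $\beta>0$ if $g(x,y)+g(y,x)\le-\beta\|x-y\|^2$ for all $x,y$. It is *monotone* if this holds with $\beta=0$, and *pseudomonotone* if $g(x,y)\ge0$ implies $g(y,x)\le0$. An operator $T:X\to X^*$ is (strongly) monotone if $\langle Tx,y-x\rangle$ is.

**Definition 2.2.** Let $r\ge2$. A seminorm $|\cdot|$ is *$r$-uniformly convex* with constant $\kappa>0$ if
$$\Big|\frac{x+y}2\Big|^r+\kappa\Big|\frac{x-y}2\Big|^r\le\frac{|x|^r+|y|^r}2\quad\forall x,y.\tag{2.1}$$

**Remark 2.1.** We use the following known results.

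(a) If $X$ has a 2-uniformly convex norm, then $X$ is superreflexive, and $X^*$ has an equivalent $r$-uniformly convex norm for some $r$ [18]. A UMD space of cotype 2 has an equivalent 2-uniformly convex norm [18,19].

(b) For $1<p\le2$, the norms of $L_p(\mu)$ and of the Schatten class $S_p$ are 2-uniformly convex [2].

(c) A monotone operator defined on all of $X$ is bounded near $0$ [20]. If $B\subset X^*$ is a closed ball, $D\subset X\times B$ is a monotone set and $x\in X$, then $D\cup\{(x,w)\}$ is monotone for some $w\in B$ [7].

(d) If $C$ is weakly compact, $f(\cdot,y)$ is weakly upper semicontinuous and $f(x,\cdot)$ is convex, then $S(f,C)\ne\emptyset$ [8].

(e) By Maharam's theorem, a nonseparable $L_p(\mu)$ contains $\ell_p(\omega_1)$ or $L_p([0,1]^{\omega_1})$; see [13].

**Lemma 2.1.** *Let $Y$ have an $r$-uniformly convex norm with constant $\kappa$, and let $Y=Z_0\supset Z_1\supset\cdots$ be closed subspaces. Let $y\in Y$ and $y_\infty=y$, and suppose that*
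$$y_n\in y+Z_n,\qquad\|y_n\|^r\le(1+2^{-n})\operatorname{dist}(y,Z_n)^r\quad(n\ge0).\tag{2.2}$$
*Then $\sum_{j=1}^k\|y_{n_j}-y_{n_{j-1}}\|^r\le3\cdot2^r\kappa^{-1}\|y\|^r$ whenever $0\le n_0<\dots<n_k\le\infty$.*

**Proof.** Put $d_n=\operatorname{dist}(y,Z_n)$ and $d_\infty=\|y\|$. For $m<n$, the midpoint of $y_m$ and $y_n$ lies in $y+Z_m$, so its norm is at least $d_m$. By (2.1),
$$\kappa2^{-r}\|y_n-y_m\|^r\le\tfrac12(d_n^r-d_m^r)+2^{-m}\|y\|^r.$$
Now sum over consecutive indices. □

**Lemma 2.2.** *Let $|\cdot|$ be a continuous seminorm on $X$ that is 2-uniformly convex with constant $\kappa$, and let $|x|\le B$. There is $\xi\in X^*$ such that $|\langle\xi,h\rangle|\le|h|$ for all $h$, and*
$$\sqrt{1+|x+h|^2}\ge\sqrt{1+|x|^2}+\langle\xi,h\rangle+\frac{\kappa|h|^2}{4(B+2)^3}\quad\text{if }|h|\le1.$$

**Proof.** By the Hahn–Banach theorem, choose $\eta\in X^*$ with $\langle\eta,x\rangle=|x|^2$ and $|\langle\eta,\cdot\rangle|\le|x|\,|\cdot|$. Put $e=\langle\eta,h\rangle$. Since $|x+h/2|^2\ge|x|^2+e$, inequality (2.1) gives
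$$|x+h|^2\ge|x|^2+2e+\tfrac\kappa2|h|^2.$$
Also $|x|^2|x+h|^2\ge(|x|^2+e)^2$. Put $\sigma=\sqrt{1+|x|^2}$ and $\sigma'=\sqrt{1+|x+h|^2}$. Adding the last two inequalities yields
$$\sigma^2\sigma'^2\ge(\sigma^2+e)^2+\tfrac\kappa2|h|^2.$$
Hence $\sigma'-|\sigma+e/\sigma|\ge\kappa|h|^2/(4\sigma^2\sigma')$. Take $\xi=\eta/\sigma$, and note that $\sigma,\sigma'\le B+2$. □

## 3. Regularizers in Banach spaces

A *regularizer* on $X$ is an equilibrium bifunction $g:X\times X\to\mathbb R$ that satisfies the four assumptions of [16]:

- **H1.** Each $g(\cdot,y)$ is weakly upper semicontinuous.
- **H2.** Each $g(x,\cdot)$ is convex and weakly lower semicontinuous.
- **H3.** $g$ is strongly monotone, with some modulus $\beta>0$.
- **H4.** Condition (1.2) holds.

These assumptions survive equivalent renormings and restriction to closed subspaces. They have two elementary consequences.

First, $g(x,x+tz)/t$ is nondecreasing in $t>0$, and $g(x,x-z)\ge-g(x,x+z)$. So H2 and H4 give
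$$|g(x,y)|\le L(x)\|y-x\|\quad\forall x,y.\tag{3.1}$$
Second, H2 makes $g(x,\cdot)$ continuous, so it has a subgradient $Tx$ at $x$. With H3, we obtain
$$\langle Tx,y-x\rangle\le g(x,y),\qquad\langle Tx-Ty,x-y\rangle\ge\beta\|x-y\|^2.\tag{3.2}$$

Our main result is the following.

**Theorem 3.1.** *Let $X$ be a separable Banach space with an equivalent 2-uniformly convex norm. Then $X$ carries a regularizer $g$. It can be chosen so that, for some constant $K$,*
$$|g(x,y)|\le K(1+\|x\|^3)\|y-x\|\quad\forall x,y\in X.$$

### 3.1. The construction

Throughout this subsection, $X$ is separable and its norm is 2-uniformly convex with constant $\kappa$. The letter $K$ denotes constants that depend only on $X$.

We first reduce the problem to finding an operator with bounded sets of weak cluster values.

**Lemma 3.1.** *Let $T:X\to X^*$ be strongly monotone and bounded on bounded sets. Suppose that there is a function $M:X\to[0,\infty)$ such that*
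$$x_n\rightharpoonup x,\quad Tx_n\rightharpoonup w\quad\Longrightarrow\quad\|w\|\le M(x).$$
*Then $X$ carries a regularizer with $|g(x,y)|\le M(x)\|y-x\|$.*

**Proof.** Let $\Sigma(x)$ be the set of pairs $(w,e)\in X^*\times\mathbb R$ for which some sequence $x_n\rightharpoonup x$ satisfies $Tx_n\rightharpoonup w$ and $\langle Tx_n,x_n-x\rangle\to e$. Then $(Tx,0)\in\Sigma(x)$, and monotonicity gives $e\ge0$ for every pair. Define
$$g(x,y)=\sup_{(w,e)\in\Sigma(x)}\big[\langle w,y-x\rangle-e\big].$$
The identity $g(x,x)=0$, the asserted bound, H2 and H4 follow at once.

For H3, let $x_n$ generate $(w,e)\in\Sigma(x)$ and let $y_m$ generate $(w',e')\in\Sigma(y)$. In the inequality
$$\langle Tx_n,x_n-y_m\rangle+\langle Ty_m,y_m-x_n\rangle\ge\beta\|x_n-y_m\|^2,$$
let first $m\to\infty$ and then $n\to\infty$. We obtain
$$e+\langle w,x-y\rangle+e'+\langle w',y-x\rangle\ge\beta\|x-y\|^2,$$
which gives H3.

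For H1, let $x^k\rightharpoonup x$. Passing to a subsequence, we may assume that $g(x^k,y)$ tends to its upper limit $\ell>-\infty$. Let $\{v_i\}$ be dense in $X^*$. By the definition of $g$, there are points $u^k$ with
$$\langle Tu^k,y-u^k\rangle\ge g(x^k,y)-\tfrac1k,\qquad|\langle v_i,u^k-x^k\rangle|\le\tfrac1k\quad(i\le k).$$
Since $\langle Tu^k,y-u^k\rangle\le\langle Ty,y-u^k\rangle-\beta\|y-u^k\|^2$, the sequence $\{u^k\}$ is bounded. Hence $u^k\rightharpoonup x$. A subsequence generates some $(w,e)\in\Sigma(x)$, and so $\ell\le\langle w,y-x\rangle-e\le g(x,y)$. □

The next lemma is a substitute for a basis. One may think of $|x|_{s,t}$ as the norm of the part of $x$ with coordinates between $s$ and $t$.

**Lemma 3.2.** *There are $q\in(1,2]$, $A\ge1$ and seminorms $|\cdot|_{s,t}$ on $X$, $0\le s\le t\le\infty$, with the following properties.*

(i) *$|x|_{s,t}$ is continuous in $(s,t)$ and nondecreasing with respect to the interval. Moreover, $|x|_{s,s}=0$ and $|x|_{0,\infty}=\|x\|$.*

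(ii) *Each seminorm is 2-uniformly convex with constant $\kappa$.*

(iii) *For $s_0\le\dots\le s_k$,*
$$A^{-1}\Big(\sum_j|x|_{s_{j-1},s_j}^2\Big)^{1/2}\le|x|_{s_0,s_k}\le A\Big(\sum_j|x|_{s_{j-1},s_j}^q\Big)^{1/q}.$$

(iv) *For $t<\infty$, the seminorm $|\cdot|_{0,t}$ is weakly continuous. The vectors $z$ with $|z|_{m,\infty}=0$ for some $m\in\mathbb N$ are dense in $X$.*

**Proof.** *Choice of subspaces.* Fix an equivalent $r$-uniformly convex norm on $X^*$, and put $q=r/(r-1)$.

Suppose that $Z$ is a closed subspace of finite codimension in a Banach space $Y$, and $\varepsilon>0$. Then some finite-dimensional subspace of $Y$ meets every coset $y+Z$ at a point of norm at most $(1+\varepsilon)\operatorname{dist}(y,Z)$. To see this, lift the vertices of a polytope that approximates the unit ball of $Y/Z$.

Using this observation alternately in $X^*$ and $X$, choose finite-dimensional subspaces
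$$\{0\}=F_0\subset F_1\subset\cdots\subset X,\qquad\{0\}=G_0\subset G_1\subset\cdots\subset X^*,$$
in the order $F_1,G_1,F_2,G_2,\dots$, so that $\bigcup F_n$ is dense and the following hold.

- Every $w\in X^*$ has representatives $w_n\in G_n$ satisfying (2.2) for $Z_n=F_n^\perp$ and the $r$-uniformly convex norm.
- Every $x\in X$ has representatives $x_n\in F_{n+1}$ satisfying (2.2) for $Z_n=G_n^\perp$ and the exponent 2.

Put $G_\infty=X^*$. For integers $0\le m<n\le\infty$, define
$$W_{m,n}=F_m^\perp\cap G_n,\qquad[x]_{m,n}=\sup\{\langle w,x\rangle:w\in W_{m,n},\ \|w\|\le1\},$$
where $\|w\|$ is the original dual norm. Put $[x]_{m,m}=0$ for $0\le m\le\infty$.

We have $[x]_{m,n}=\operatorname{dist}(x,W_{m,n}^\perp)$, so these seminorms inherit (2.1). They increase with the interval, and $[x]_{m,\infty}=\operatorname{dist}(x,F_m)\to0$. If $w\in F_m^\perp$, then $w_n\in W_{m,n}$ for $n>m$, and $w_n\rightharpoonup w$. Hence the subspace $\bigcup_{n<\infty}W_{m,n}$ is dense in $F_m^\perp$, and $[x]_{m,n}\to[x]_{m,\infty}$.

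*Upper estimate.* Let $n_0<\dots<n_k$ and $w\in W_{n_0,n_k}$. Put $v_j=w_{n_j}$ for $j<k$, and $v_k=w$. Then $v_0=0$ and $v_j-v_{j-1}\in W_{n_{j-1},n_j}$. Lemma 2.1 gives $\sum_j\|v_j-v_{j-1}\|^r\le K\|w\|^r$. By Hölder's inequality,
$$[x]_{n_0,n_k}\le K\Big(\sum_j[x]_{n_{j-1},n_j}^q\Big)^{1/q}.$$

*Lower estimate.* Put $x_{-1}=0$ and $x_\infty=x$. For $w\in W_{m,n}$ we have $\langle w,x\rangle=\langle w,x_n-x_{m-1}\rangle$, because $x_{m-1}\in F_m$. Thus
$$[x]_{m,n}\le\|x_n-x_m\|+\|x_m-x_{m-1}\|.$$
Lemma 2.1 now gives $\sum_j[x]^2_{n_{j-1},n_j}\le K\|x\|^2$. The left side does not change if we add to $x$ an element of $W_{n_0,n_k}^\perp$. So $\|x\|$ may be replaced by $[x]_{n_0,n_k}$.

*Real parameters.* With $\lfloor\infty\rfloor=\infty$, define
$$|x|_{s,t}^2=\int_0^1[x]^2_{\lfloor s+u\rfloor,\lfloor t+u\rfloor}\,du.$$
Moving a finite endpoint by $\varepsilon$ changes the integral by at most $\varepsilon\|x\|^2$. Together with the two limits found above, this proves (i). Property (ii) and the lower bound in (iii) follow by integration. The upper bound follows from Minkowski's inequality in $L_{2/q}$. Finally, for $t<\infty$ the seminorm $|\cdot|_{0,t}$ depends on finitely many functionals, and $|z|_{m,\infty}=0$ for $z\in F_m$. This proves (iv). □

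Put $\psi(\rho)=\sqrt{1+\rho^2}-2$. For $0\le t<\infty$, define
$$N_t(x)=1+\sup\Big\{\sum_{j=1}^n\psi\big(|x|_{s_{j-1},s_j}\big):\ n\ge1,\ t=s_0<\dots<s_n=\infty\Big\}.\tag{3.3}$$
Put also
$$N_\infty(x)=0,\qquad c_x(t)=1+N_0(x)-N_t(x).$$
The value $\psi(0)=-1$ penalizes short intervals, and the linear growth of $\psi$ penalizes long ones. The next lemma shows that an optimal partition cuts $x$ into pieces of bounded size, whose number is controlled by $c_x$.

**Lemma 3.3.** *The supremum in (3.3) is attained. The function $t\mapsto N_t(x)$ is continuous and nonincreasing on $[0,\infty]$. There are constants $B$ and $m_0$, depending only on $X$, such that:*

(i) *every interval of an optimal partition satisfies $|x|_{s_{j-1},s_j}\le B$;*

(ii) *if $t<s\le\infty$, an optimal partition for $N_t(x)$ has at most $m_0c_x(s)$ intervals whose left endpoint is less than $s$;*

(iii) *$c_x(s)\le K(1+|x|_{0,s}^2)$ for $0\le s\le\infty$.*

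**Proof.** Since $-1\le\psi(\rho)\le\rho^2/2-1$, Lemma 3.2(iii) gives
$$0\le N_t(x)\le\tfrac12A^2|x|_{t,\infty}^2.$$
It also shows that only $n\le1+A^2\|x\|^2/2$ matters in (3.3).

We may allow repeated points in a partition, because deleting an empty interval raises the sum by 1. For each $n$, the sum $\sum_j\psi(|x|_{s_{j-1}\vee t,\,s_j\vee t})$ is jointly continuous in $t$ and in $0=s_0\le\dots\le s_n=\infty$. Compactness gives attainment and continuity in $t$. Extending the first interval to the left shows that $N_t(x)$ is nonincreasing.

Fix an optimal partition and put $\rho_j=|x|_{s_{j-1},s_j}$.

(i) Suppose that $\rho_j>3$. By continuity, we can cut successive subintervals of seminorm 3 from the $j$th interval until the remainder has seminorm at most 3. By Lemma 3.2(iii), this stops after a finite number $k\ge1$ of steps.

Merge the remainder with the last subinterval. Since $\psi(3)>1$, optimality gives $k\le\psi(\rho_j)\le\rho_j$. Therefore
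$$\rho_j\le3A(k+1)^{1/q}\le3A(\rho_j+1)^{1/q}.$$
As $q>1$, this bounds $\rho_j$ by a constant $B\ge3$.

(ii) Suppose that $n\ge2$. Merging the $j$th interval with a neighbour lowers the sum by at most $\psi(\rho_j)$. Hence $\psi(\rho_j)\ge0$, that is,
$$\rho_j^2\ge3\quad\text{for all }j.\tag{3.4}$$
Every tail of an optimal partition is optimal. So for $0\le i<j<n$,
$$N_{s_i}(x)-N_{s_j}(x)=\sum_{l=i+1}^j\psi(\rho_l)\ge\psi\big(|x|_{s_i,s_j}\big)\ge\psi\big(A^{-1}\sqrt{3(j-i)}\big).\tag{3.5}$$
The first inequality holds because merging these intervals cannot improve the partition. The right side is at least 1 if $j-i\ge m_0:=\lceil3A^2\rceil$.

Let $\nu$ be the number of intervals with left endpoint less than $s$. Then $s_{\nu-1}<s$, so
$$c_x(s)-1\ge N_t(x)-N_{s_{\nu-1}}(x)\ge\lfloor(\nu-1)/m_0\rfloor\ge\nu/m_0-1.$$
This proves (ii) for $n\ge2$. For $n=1$ it is trivial.

(iii) The case $s=0$ is clear. Otherwise take $t=0$ and define $\nu$ as above. Since $s\le s_\nu$ and $\psi(\rho_j)\le B-1$, we have
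$$N_0(x)-N_s(x)\le N_0(x)-N_{s_\nu}(x)\le\nu B.$$
By (3.4) and Lemma 3.2(iii), $3(\nu-1)\le A^2|x|_{0,s}^2$. □

**Proof of Theorem 3.1.** From now on $t$ ranges over the nonnegative integers.

*Step 1: the operator.* For each $x$ and $t$, fix an optimal partition $(s_j)$ for $N_t(x)$. Apply Lemma 2.2 to $x$ and each of its seminorms, as Lemma 3.3(i) permits. Let $\xi_t(x)$ be the sum of the resulting functionals, and put
$$Q_t(x,h)=\sum_j|h|_{s_{j-1},s_j}^2,\qquad\gamma=\frac{\kappa}{4(B+2)^3}.$$
Using the same partition as a competitor for $N_t(x+h)$, we get
$$N_t(x+h)-N_t(x)\ge\langle\xi_t(x),h\rangle+\gamma Q_t(x,h)\quad\text{if }\|h\|\le1.\tag{3.6}$$
Define nonnegative weights by
$$\theta_0(x)=1+N_0(x)-N_1(x),\qquad\theta_t(x)=N_t(x)-N_{t+1}(x)\quad(t\ge1).$$
Then $\sum_{t<m}\theta_t(x)=c_x(m)$ for integers $1\le m\le\infty$. Set
$$Tx=\sum_{t\ge0}\theta_t(x)\,\xi_t(x).$$

*Step 2: bounds.* Let $1\le m\le\infty$ be an integer and let $|z|_{m,\infty}=0$. For $m=\infty$ this allows every $z$. If $t\ge m$, then $\langle\xi_t(x),z\rangle=0$. If $t<m$, only intervals that start before $m$ contribute. Lemmas 3.3(ii) and 3.2(iii), with the Cauchy–Schwarz inequality, give
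$$|\langle\xi_t(x),z\rangle|\le\sum_j|z|_{s_{j-1},s_j}\le A\sqrt{m_0c_x(m)}\,\|z\|.$$
So the series defining $Tx$ converges in norm, and by Lemma 3.3(iii),
$$|\langle Tx,z\rangle|\le A\sqrt{m_0}\,c_x(m)^{3/2}\|z\|\le K(1+|x|_{0,m}^3)\|z\|.\tag{3.7}$$
Taking $m=\infty$ shows that $T$ is bounded on bounded sets.

Now let $x_n\rightharpoonup x$ and $Tx_n\rightharpoonup w$. For finite $m$, Lemma 3.2(iv) gives $|x_n|_{0,m}\to|x|_{0,m}\le\|x\|$. Passing to the limit in (3.7) for a dense set of vectors $z$, we obtain
$$\|w\|\le K(1+\|x\|^3).\tag{3.8}$$

*Step 3: the weighted quadratic terms control the norm.* Put $Q(x,h)=\sum_t\theta_t(x)Q_t(x,h)$. We claim that
$$\|h\|^2\le KQ(x,h).\tag{3.9}$$
Let $l\ge1$ be the least integer with $c_x(\infty)\le2^l$. By continuity, choose $0=\tau_0<\dots<\tau_l=\infty$ with $c_x(\tau_k)=2^k$ for $k<l$.

Fix $k<l$ and an integer $t\le\tau_k$. By Lemma 3.3(ii), the first $m_02^{k+1}$ or fewer intervals of the chosen partition for $N_t(x)$ cover $(\tau_k,\tau_{k+1})$. Lemma 3.2(iii) and Hölder's inequality give
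$$|h|_{\tau_k,\tau_{k+1}}^2\le A^2\big(m_02^{k+1}\big)^{2/q-1}Q_t(x,h).$$
Multiply by $\theta_t(x)$ and sum over $t\le\tau_k$. The total weight is $c_x(\lfloor\tau_k\rfloor+1)\ge2^k$. Hence
$$|h|_{\tau_k,\tau_{k+1}}\le K\,2^{-k(1-1/q)}Q(x,h)^{1/2}.$$
Since $q>1$ and $\|h\|\le A\sum_k|h|_{\tau_k,\tau_{k+1}}$, the claim follows.

*Step 4: strong monotonicity.* Let $\|x-y\|\le1$ and put $D_t=N_t(x)-N_t(y)$. By (3.6) and (3.9), there is $\beta>0$, depending only on $X$, such that
$$\langle Tx,y-x\rangle\le-\sum_t\theta_t(x)D_t-\tfrac\beta2\|x-y\|^2.$$
Add the same inequality with $x$ and $y$ exchanged. Since $\theta_t(x)-\theta_t(y)=D_t-D_{t+1}$ and $D_t\to0$,
$$\langle Tx-Ty,x-y\rangle-\beta\|x-y\|^2\ge\sum_t(D_t-D_{t+1})D_t\ge\frac12\sum_t(D_t^2-D_{t+1}^2)=\frac{D_0^2}2\ge0.$$
For arbitrary $x$ and $y$, divide the segment between them into equal parts of length at most 1 and add the resulting inequalities. Thus $T$ is strongly monotone on $X$.

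The theorem now follows from (3.8) and Lemma 3.1. □

### 3.2. Obstructions

We begin with a necessary condition that uses only H2 and H3.

**Theorem 3.2.** *A Banach space that carries a regularizer has cotype 2.*

**Proof.** Take $T$ as in (3.2). By Remark 2.1(c), $\|T\|\le M$ on some closed ball $B(0,\eta)$. Let $S=\sum_i\varepsilon_ix_i$ be a nonzero finite Rademacher sum, scaled so that $\mathbb E\|S\|=\eta/4$. Let $S^i$ be the same sum with the $i$th sign reversed.

By Remark 2.1(c), the restriction of $T$ to the ball has a monotone extension $\tilde T$, bounded by $M$, to the finitely many values of $S$. Both $S$ and $S^i$ lie in the ball with probability at least $1/2$. Hence
$$\frac{M\eta}4\ge\mathbb E\langle\tilde TS,S\rangle=\frac14\sum_i\mathbb E\langle\tilde TS-\tilde TS^i,S-S^i\rangle\ge\frac\beta2\sum_i\|x_i\|^2.$$
By homogeneity, this is the cotype 2 inequality. □

The next theorem shows that in Theorem 3.1 we cannot impose (1.1), ask for a potential, or drop separability. The proof of (i) tests monotonicity on a reversible random walk, in the spirit of [1]. The proof of (iii) is a standard free-set argument.

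**Theorem 3.3.** *Let $1<p<2$, and let $g$ be a regularizer on a Banach space $X$ that contains an isomorphic copy of $\ell_p$.*

(i) *If $|g(x,y)|\le M(\|x\|)\|y-x\|$ for all $x,y$, with $M$ positive and nondecreasing, then*
$$\sum_{k\ge1}\Big(\frac{2^k}{M(2^k)}\Big)^{p/(2-p)}<\infty.\tag{3.10}$$
*In particular, $g$ does not satisfy (1.1).*

(ii) *There is no $\varphi:X\to\mathbb R$ with $g(x,y)\le\varphi(y)-\varphi(x)$ for all $x,y$.*

(iii) *$X$ contains no isomorphic copy of $\ell_p(\Gamma)$ with $\Gamma$ uncountable.*

**Proof.** In (i) and (ii) we may restrict and renorm, and so assume that $X=\ell_p$. This replaces $M(t)$ by a function $KM(Kt)$, which does not affect (3.10). Let $e_n$ be the unit vectors, and take $T$ as in (3.2).

(i) We have $\|Tx\|\le M(\|x\|)$. If $x_n\rightharpoonup x$ and $t>0$, then
$$t\langle Tx_n,z\rangle\le g(x_n,x+tz)+\langle Tx_n,x_n-x\rangle.$$
The last term is bounded. Apply H1, divide by $t$ and let $t\to\infty$. Doing this for $\pm z$, we find
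$$\limsup_n|\langle Tx_n,z\rangle|\le M(\|x\|)\|z\|.\tag{3.11}$$

Fix positive integers $m_1,\dots,m_N$. Put $a_k=2^k/m_k$ and $\Delta_k=\{0,a_k,2a_k,\dots,2^k\}$. We can choose $n_1<\dots<n_N$ so that every $x=\sum_k\sigma_ke_{n_k}$ with $\sigma_k\in\Delta_k$ satisfies
$$|\langle Tx,e_{n_k}\rangle|\le2M(2^{k+1})\quad(1\le k\le N).$$
Indeed, once $n_1,\dots,n_k$ are fixed, there are finitely many initial sums, each of norm at most $2^{k+1}$. By (3.11), the $k$th bound holds for each of them after adding any vector of norm at most $2^{N+1}$ supported sufficiently far out.

Independently for each $k$, choose uniformly an ordered pair $(\sigma_k,\sigma_k')$ of neighbouring points of $\Delta_k$. Let $x$ and $x'$ be the corresponding vectors. The conditional expectation of $\sigma_k-\sigma_k'$ given $x$ vanishes unless $\sigma_k$ is an endpoint of $\Delta_k$. That event has probability $1/m_k$, and on it the conditional expectation is $\pm a_k$. By symmetry,
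$$\beta\Big(\sum_ka_k^p\Big)^{2/p}\le\mathbb E\langle Tx-Tx',x-x'\rangle=2\,\mathbb E\langle Tx,x-x'\rangle\le4\sum_k\omega_ka_k^2,$$
where $\omega_k=2^{-k}M(2^{k+1})$.

The inequality between the outer terms is homogeneous in $(a_k)$, and our choices cover all positive rational directions. It therefore holds for all positive $a_k$. Taking $a_k=\omega_k^{-1/(2-p)}$ gives
$$\sum_{k\le N}\omega_k^{-p/(2-p)}\le(4/\beta)^{p/(2-p)},$$
which proves (3.10). Under (1.1) we could take $M(t)=\delta(1+t+\|\hat x\|)$, for which the series diverges.

(ii) Suppose that $\varphi$ exists. By Baire's theorem, some set $\{x:L(x)\le k\}$ is dense in a closed ball $B(x_0,\rho)$. Choose $a_j$ with $\|a_j-\rho e_j\|\to0$ and $L(x_0+a_j)\le k$.

Fix $\tau\in(0,1)$. Suppose that $y_n\rightharpoonup0$, $\|y_n\|\to R$ and $\limsup\varphi(x_0+y_n)\le b$. For $a=a_j$, put
$$x_n=x_0+a+\tau y_n,\qquad z=x_0+\frac a{1-\tau}.$$
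Then $x_n-x_0-y_n=\frac{1-\tau}\tau(z-x_n)$, so by (3.2),
$$\varphi(x_n)-\varphi(x_0+y_n)\le\langle Tx_n,x_n-x_0-y_n\rangle\le\tfrac{1-\tau}\tau\,g(x_n,z).$$
By H1 and (3.1), $\limsup\varphi(x_n)\le b+k\|a\|$. Also $\|a+\tau y_n\|^p\to\|a\|^p+\tau^pR^p$. If $n_j\to\infty$ fast enough, the weakly null sequence $a_j+\tau y_{n_j}$ therefore has the same properties as $y_n$, with $R^p$ replaced by $\rho^p+\tau^pR^p$ and $b$ by $b+k\rho$.

Start from $y_n=0$ and repeat this $N$ times, with $\tau$ close to 1. We obtain $y_n\rightharpoonup0$ with
$$\lim\|y_n\|^p\ge N\rho^p/2,\qquad\limsup\varphi(x_0+y_n)\le\varphi(x_0)+Nk\rho.$$
On the other hand, (3.2) gives
$$\varphi(x_0+y)-\varphi(x_0)\ge\big\langle Tx_0+T(x_0+\tfrac y2),\tfrac y2\big\rangle\ge\langle Tx_0,y\rangle+\tfrac\beta4\|y\|^2.$$
Thus $\frac\beta4(N\rho^p/2)^{2/p}\le Nk\rho$ for all $N$, which is impossible since $p<2$.

(iii) Otherwise we may assume that $X=\ell_p(\Gamma)$. There is $k\ge1$ such that $\Gamma_0=\{i:L(e_i)\le k\}$ is uncountable. Write $e_F=\sum_{i\in F}e_i$, and fix $N\ge2$.

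For each $i\in\Gamma_0$ there is a finite set $\Lambda(i)\subset\Gamma$ such that
$$g(e_i+e_F,2Ne_i)\le2kN\quad\text{if }|F|=N-1,\ F\cap\Lambda(i)=\emptyset.$$
If not, we could find pairwise disjoint sets $F_n$ that violate this bound. Then $e_{F_n}\rightharpoonup0$, and H1 would contradict $g(e_i,2Ne_i)\le k(2N-1)$.

Infinitely many of the sets $\Lambda(i)$ have the same size $l$. A finite directed graph with out-degrees at most $l$ can be properly coloured with $2l+1$ colours. So there is $E\subset\Gamma_0$ with $|E|=N$ and $j\notin\Lambda(i)$ for all distinct $i,j\in E$. For $x=e_E$, convexity gives
$$-g(x,0)\le g(x,2x)\le\frac1N\sum_{i\in E}g(x,2Ne_i)\le2kN.$$
By H3 and (3.1), $\beta N^{2/p}\le2kN+L(0)N^{1/p}$. This fails for large $N$. □

**Corollary 3.1.**

(i) *A separable UMD space carries a regularizer if and only if it has cotype 2.*

(ii) *Let $1<p<\infty$ and let $L_p(\mu)$ be infinite-dimensional. It carries a regularizer if and only if either $p=2$, or $p<2$ and the space is separable. It carries one satisfying (1.1) if and only if $p=2$.*

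**Proof.** Part (i) follows from Theorems 3.1 and 3.2 and Remark 2.1(a).

In (ii), the bifunction $\langle x,y-x\rangle$ settles $p=2$, and Theorem 3.2 excludes $p>2$. Let $p<2$. In the separable case a regularizer exists by Theorem 3.1 and Remark 2.1(b). In the nonseparable case the space contains $\ell_s(\omega_1)$ for some $s\in[p,2)$. This follows from Remark 2.1(e), using independent symmetric $s$-stable variables with $p<s<2$ in the second alternative. So Theorem 3.3(iii) applies. Finally, the space contains $\ell_p$, so Theorem 3.3(i) excludes (1.1). □

On $\ell_p$, condition (1.1) fails only by a logarithm, and (3.10) identifies the exact power.

**Example 3.1.** Let $1<p<2$, $\alpha=(2-p)/p$ and $b\ge0$. We show that $\ell_p$ carries a regularizer satisfying
$$|g(x,y)|\le K(1+\|x\|)\log^b(2+\|x\|)\,\|y-x\|$$
for some $K$ if and only if $b>\alpha$. Necessity is (3.10).

Let $b>\alpha$. Put $\phi(t)=(t+t_0)^\alpha\log^b(t+t_0)$, with $t_0$ so large that $\phi$ is positive, increasing and concave on $[0,\infty)$. Define
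$$P_i(x)=\sum_{j\le i}|x_j|^p,\qquad(Tx)_i=\phi(P_i(x))\,|x_i|^{p-1}\operatorname{sgn}x_i,\qquad g(x,y)=\langle Tx,y-x\rangle.$$
The bound $\|Tx\|\le\phi(\|x\|^p)\|x\|^{p-1}$ gives the required growth. Each coordinate of $T$ is a continuous function of finitely many coordinates, so $T$ is weakly sequentially continuous.

Put $D_i=P_i(x)-P_i(y)$ and $Z_i=P_i(x)+P_i(y)$. Taylor's formula for $|t|^p$ and the subadditivity of $\phi$ give
$$p\langle Tx-Ty,x-y\rangle\ge\sum_ik_iD_i(D_i-D_{i-1})+\frac{p(p-1)}2\sum_i\phi(Z_i)\frac{(x_i-y_i)^2}{(|x_i|+|y_i|)^{2-p}}.$$
Here $k_i=\int_0^1\phi'(uP_i(x)+(1-u)P_i(y))\,du$, and terms with $x_i=y_i=0$ are omitted.

The $k_i$ are nonnegative and nonincreasing. So the first sum is at least $\frac12\sum_ik_i(D_i^2-D_{i-1}^2)\ge0$. By Hölder's inequality, the second sum is at least a positive constant times $\|x-y\|^2$, because
$$\sum_i\phi(Z_i)^{-1/\alpha}(|x_i|+|y_i|)^p\le2\int_0^\infty\phi(t)^{-1/\alpha}\,dt<\infty.$$
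This proves H3. If $x^n\rightharpoonup x$, monotonicity gives
$$g(x^n,y)\le\langle Tx^n,y-x\rangle+\langle Tx,x-x^n\rangle\to g(x,y),$$
so H1 holds. H2 and H4 are clear.

### 3.3. The regularized problems

Once a regularizer is available, the scheme of [9,16] applies without any weakening of H1. The argument below is essentially theirs, and we include it for completeness.

**Theorem 3.4.** *Let $X$ be as in Theorem 3.1 and let $g$ be a regularizer on $X$. Let $C\subset X$ be nonempty, closed and convex, and let $f$ be a pseudomonotone equilibrium bifunction satisfying H1–H2 on $C$.*

(i) *If $f$ is monotone or $S(f,C)\neq\emptyset$, then $S(f_\lambda,C)\ne\emptyset$ for every $\lambda>0$.*

(ii) *Let $0<\lambda_k\to0$ and $x^k\in S(f_{\lambda_k},C)$. Then $\{x^k\}$ is bounded if and only if $S(f,C)\ne\emptyset$. In that case it converges in norm to the unique $\bar x\in S(f,C)$ such that $g(\bar x,u)\ge0$ for all $u\in S(f,C)$.*

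**Proof.** By H3 and (3.1),
$$g(x,u)\le L(u)\|x-u\|-\beta\|x-u\|^2.\tag{3.12}$$

(i) If $u\in S(f,C)$, then $f(x,u)\le0$ on $C$. If $f$ is monotone and $u\in C$, then $f(x,u)\le-f(u,x)\le K(1+\|x-u\|)$ for some $K$, since $f(u,\cdot)$ has a continuous affine minorant. In both cases, (3.12) gives $R>0$ such that $f_\lambda(x,u)<0$ whenever $x\in C$ and $\|x-u\|\ge R$.

By Remark 2.1(d), $f_\lambda$ has an equilibrium point on $C\cap B(u,R)$. This point lies in the open ball, so by convexity it solves $EP(f_\lambda,C)$.

(ii) By H1, every weak cluster point of a bounded sequence $\{x^k\}$ lies in $S(f,C)$. Conversely, let $u\in S(f,C)$. Then $f(x^k,u)\le0$, so $g(x^k,u)\ge0$, and (3.12) bounds $\{x^k\}$.

By H1 again, every weak cluster point $\bar x$ satisfies $g(\bar x,u)\ge0$ for all $u\in S(f,C)$. By H3 there is only one such point in $S(f,C)$, so $x^k\rightharpoonup\bar x$. Finally, $\beta\|x^k-\bar x\|^2\le-g(\bar x,x^k)$, and the upper limit of the right side is at most $0$ by H2. □

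## 4. Conclusion

The assumptions of [16] on the regularizing bifunction can be met in every separable space with an equivalent 2-uniformly convex norm. This includes $L_p[0,1]$, its closed subspaces and the Schatten class $S_p$ on $\ell_2$, for $1<p\le2$. On spaces containing $\ell_p$ with $1<p<2$, it is essential both to relax (1.1) and to use bifunctions without a potential. Among separable UMD spaces, existence is equivalent to cotype 2. We do not settle whether an equivalent 2-uniformly convex norm is necessary outside the UMD class.
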